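# Sharp Kolmogorov rates for the quenched dilute Curie–Weiss model: lower bounds and graph-dependent targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichelsbacher recently proved Kolmogorov bounds of order $N^{-1/2}$ for the magnetisation of the annealed dilute Curie–Weiss model. We determine how far this rate extends to the quenched model at zero field. For fixed $\beta<1$ and $pN\to\infty$ it persists, provided the variance is computed from a quenched effective temperature. At $\beta=1$ it fails. If $p\to0$ and $p^4N^3$ stays away from zero, the best rate attainable by a deterministic target is $(pN)^{-1/2}$, and we find the limit law of the rescaled error. In the crossover $p\asymp N^{-3/4}$ this rate is $N^{-1/8}$. A quartic target whose quadratic coefficient is a signed sum over paths restores the rate $N^{-1/2}$, and no quartic target does better. If that coefficient must be a sum of terms involving at most $k$ couplings each, the optimal crossover rate is $N^{-\min(k+1,4)/8}$. We also obtain the rate $N^{-1/2}$ for the random quartic approximation of Prodromidis and Sly on Erdős–Rényi graphs of sufficiently large fixed mean degree.

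## 1. Introduction

Let $\varepsilon_{ij}$, $1\le i,j\le N$, be independent Bernoulli variables with parameter $p=p_N$, and put $d=pN$. At zero field, the *quenched* dilute Curie–Weiss model gives $\sigma\in\{-1,1\}^N$ a probability proportional to
$$
\exp\Big\{\frac{\beta}{2d}\sum_{i,j}\varepsilon_{ij}\sigma_i\sigma_j\Big\}.
$$
Write $M_N=\sum_i\sigma_i$, and let $\mathcal L_N$ be the law of $M_N/N^{3/4}$ under this measure. It is a random probability measure. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_r$, $r<\infty$, refer to the disorder.

Averaging the weights over the graph gives the *annealed* model. This is the classical Curie–Weiss model $CW(\beta_N)$, with weight $\exp\{\beta_NM_N^2/2N\}$, where
$$
\beta_N=N\log\frac{1-p+pe^{\beta/2d}}{1-p+pe^{-\beta/2d}};
$$
see [2, 8].

The quenched law also has an exact form, which we give for general couplings. Let $K_e$ be bounded i.i.d. variables indexed by the edges $e=\{i,j\}$ of the complete graph. Put $\sigma_e=\sigma_i\sigma_j$ and consider the weight $\exp\sum_eK_e\sigma_e$. The dilute model is the case $K_e=\beta(\varepsilon_{ij}+\varepsilon_{ji})/2d$. Let $\alpha$ be the unique solution of $\mathbb E\tanh(K_e-\alpha)=0$, and set
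$$
J_e=\tanh(K_e-\alpha),\qquad b=N\alpha,\qquad \theta=\sqrt N(b-1),\qquad v=\mathbb EJ_e^2,\qquad u=Nv.
$$
The quenched weight is then proportional to
$$
\exp\Big\{\frac{b}{2N}M_N^2\Big\}\prod_e(1+J_e\sigma_e),\tag{1.1}
$$
and the $J_e$ are independent and centred. We call $b$ the *quenched effective inverse temperature*. In the dilute model, $u\sim\beta^2(1-p)/2d$ as $d\to\infty$.

For $a\in\mathbb R$ and $\lambda>0$, let $\pi_{a,\lambda}$ be the *quartic law* with density proportional to $\exp\{ax^2-\lambda x^4\}$. Eichelsbacher [8] proved annealed Berry–Esseen bounds of order $N^{-1/2}$ for $\beta<1$ and $d\to\infty$. For $\beta=1$ and $p^4N^3=c^{-2}$, his Theorem 4.14 gives the same rate with the target $\pi_{c/48,1/12}$. The corresponding quenched limit is $\pi_{-c/24,1/12}$, by Kabluchko, Löwe and Schubert [9], who give no rate. We ask whether the bounds of [8] have quenched counterparts.

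Deb and Mukherjee [5] obtained quenched rates at criticality for $p\gg(\log N)^4N^{-1/2}$, a range that excludes the crossover. Their bound exceeds $d^{-1/2}$ by a factor of order at least $N^{1/4}(\log N)^2$. For undirected graphs of any fixed mean degree greater than one, Prodromidis and Sly [10] showed that the critical limit is a random quartic law governed by counts of long paths. Dey and Kang [6] found the same random quartic exponent in the free energy of the Sherrington–Kirkpatrick model with ferromagnetic interaction. These last two results also come without rates.

Our first result compares the quenched model with $CW(b)$. For an edge set $S$, put $J_S=\prod_{e\in S}J_e$. Paths are self-avoiding, unoriented and have at least one edge. Define
$$
P_\ell=\frac1{\sqrt N}\sum_{\gamma\text{ path},\,|\gamma|=\ell}J_\gamma,\qquad P=\sum_{\ell\ge1}P_\ell,\qquad s^2=\mathbb EP^2 .
$$
Suppose that $|J_e|\le1/2$, that $u$ is below an absolute constant, and that $0\le b\le1+O(N^{-1/2})$. Theorem 3.5 shows that $\mathcal L_N$ is within total variation distance $O_{\mathbb P}(\sqrt{u/N})$ of the Curie–Weiss law tilted by $\exp\{Px^2-s^2x^4/2\}$. For fixed $\beta<1$ and $d\to\infty$, this yields a quenched Berry–Esseen bound of order $N^{-1/2}$.

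Our second contribution consists of matching lower bounds at criticality. For $\beta=1$ and $p^4N^3=c^{-2}$, we prove
$$
N^{1/8}\,d_{\mathrm K}(\mathcal L_N,\pi_{-c/24,1/12})\Longrightarrow \frac{c^{1/4}}8\,E|X^2-EX^2|\;|Z|,
$$
where $X\sim\pi_{-c/24,1/12}$ and $Z$ is standard normal. No deterministic sequence of laws improves the rate or the constant.

A faster rate therefore requires information about the graph. Say that a statistic has *order at most $k$* if it is a finite sum of terms, each depending on at most $k$ couplings and on auxiliary randomness independent of the couplings. Every polynomial of degree at most $k$ in the $\varepsilon_{ij}$ has this property, because loops and orientations can be generated from auxiliary randomness. In the crossover, the optimal rates for quartic targets $\pi_{a,\lambda}$ are as follows.

| order of the coefficient $a$ | $0$ | $1$ | $2$ | $3$, or unrestricted |
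|---|---|---|---|---|
| optimal Kolmogorov rate | $N^{-1/8}$ | $N^{-1/4}$ | $N^{-3/8}$ | $N^{-1/2}$ |

The upper bounds hold in probability, and the lower bounds hold with probability bounded away from zero. We do not treat nonzero fields or small fixed degrees.

The expansion in cycles that we use is due to Aizenman, Lebowitz and Ruelle [1]. Dey and Wu [7] added paths to handle fields of size $N^{-1/4}$. The new step is an approximate differential equation for the path expansion with an $L^2$ error of order $\sqrt{u/N}$. When $d\to\infty$ this is $o(N^{-1/2})$, which is what the lower bounds require.

Section 2 computes the effective temperature. Section 3 proves the comparison theorem and its high-temperature consequence. Section 4 treats criticality. Appendix A bounds the cycle expansion from below.

## 2. The quenched effective inverse temperature

**Lemma 2.1 (Effective parameters).** *In the dilute model with $0<\beta\le1$ and $d\ge4$, we have $b\ge0$, $|J_e|\le1/4$ and*
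$$
b=2d\tanh\frac\beta{2d}+O(N^{-1}),\qquad \beta_N=2d\sinh\frac\beta{2d}+O(N^{-1}),\qquad u=\frac{\beta^2(1-p)}{2d}\{1+O(d^{-2})\}.
$$

*Proof.* Put $t=\beta/2d$. Both $K_e$ and $\alpha$ lie in $[0,2t]\subset[0,1/4]$. With $T=\tanh K_e$ and $A=\tanh\alpha$, the addition formula turns $\mathbb EJ_e=0$ into
$$
A=\frac{\mathbb E[T/(1-AT)]}{\mathbb E[1/(1-AT)]}=\{1+O(A)\}\,\mathbb ET.
$$
Moreover,
$$
\mathbb ET=2p(1-p)\tanh t+p^2\tanh2t=2p\tanh t+O(N^{-2})=O(N^{-1}).
$$
Hence $b=N\mathbb ET+O(N^{-1})$, which is the first formula. The second follows from
$$
\beta_N=2N\operatorname{artanh}\frac{p\sinh t}{1+p(\cosh t-1)}
$$
and $pt^2=O(N^{-1})$. Finally, $\tanh'=1+O(t^2)$ on $[-2t,2t]$. Comparing two independent copies gives $\operatorname{Var}J_e=\{1+O(t^2)\}\operatorname{Var}K_e$, and $\operatorname{Var}K_e=2t^2p(1-p)$. ∎

From now on we work with general couplings and assume
$$
|J_e|\le\tfrac12,\qquad u\le u_0,\qquad 0\le b\le1+LN^{-1/2}.\tag{A}
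$$
Here $u_0<1/4$ is a sufficiently small absolute constant and $L\ge1$ is fixed. By Lemma 2.1, the dilute model satisfies (A) when $\beta\le1$ and $d$ is large.

Constants $C$ are absolute in Sections 3.1 and 3.2. Afterwards, they and the meaning of "large $N$" may depend on $L$ and on the parameters $\eta,k$ of the statement, but not otherwise on the law of $K_e$. We write $D_N\asymp_{\mathbb P}r_N$ if both $D_N/r_N$ and $r_N/D_N$ are tight.

## 3. Comparison with the classical model and high-temperature approximation

Let $x$ be a possible value of $M_N/N^{3/4}$, and write $m=N^{-1/4}x$. Let $\nu_b$ be the law of $M_N/N^{3/4}$ under $CW(b)$. For an edge set $S$, let $2q(S)$ be its number of vertices of odd degree. Let $\kappa_n$ be the average of $\sigma_1\cdots\sigma_n$ over $\{M_N=Nm\}$. Expanding the product in (1.1) gives
$$
\mathcal L_N(x)\propto\nu_b(x)Q(x),\qquad Q(x)=\sum_SJ_S\,\kappa_{2q(S)}.\tag{3.1}
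$$

### 3.1. Reduction to disjoint paths and cycles

Let $\mathcal D$ be the family of vertex-disjoint unions of paths and cycles, including the empty set. For $0\le y\le\sqrt N$, put $\hat y=y/\sqrt N\in[0,1]$ and
$$
\Xi(y)=\sum_{S\in\mathcal D}\hat y^{\,q(S)}J_S .
$$
The $J_S$ are orthogonal, and $\mathbb EJ_S^2=v^{|S|}$. There are $N(N-1)\cdots(N-\ell)/2$ paths and at most $N^\ell/2\ell$ cycles of length $\ell$. Thus
$$
s^2=\frac{u}{2(1-u)}+O(u/N),\qquad s^2\le u,\qquad \Big\|\sum_{\ell>k}P_\ell\Big\|_2^2\le u^{k+1}.\tag{3.2}
$$

Give a path or cycle $\gamma$ the weight $\omega_\gamma=v^{|\gamma|}\hat y^{2q(\gamma)}$. The cycles have total weight at most $1$, and the paths have total weight $s^2y^2$. By symmetry, the weight of those through a given vertex is
$$
\rho=\frac1N\sum_\gamma|V(\gamma)|\,\omega_\gamma\le \frac{Cu(1+y^2)}N.
$$

Every $S$ is an edge-disjoint union of cycles and exactly $q(S)$ paths: remove cycles until a forest remains, and then remove paths joining two leaves. Fix one such decomposition for each $S$. Then $v^{|S|}\hat y^{2q(S)}$ is the product of the weights of the pieces, and the pieces determine $S$. Consequently
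$$
\sum_Sv^{|S|}\hat y^{2q(S)}\le\mathcal W:=e^{1+s^2y^2},\qquad \sum_{q(S)=j}v^{|S|}\le3\,\frac{(Nu)^j}{j!}.\tag{3.3}
$$

**Lemma 3.1.** *With $y=x^2$,*
$$
\|Q(x)-\Xi(y)\|_2\le C\sqrt{u/N}\,(1+y^2)\,e^{Cuy^2}.
$$

*Proof.* Here $\hat y=m^2$. Let $\Lambda=\sum_Sm^{2q(S)}J_S$. If $S\notin\mathcal D$, two pieces of its decomposition share a vertex. Hence $\|\Lambda-\Xi(y)\|_2^2\le N\rho^2\mathcal W$, which is within the claimed bound.

To compare $Q$ with $\Lambda$, put $\delta_n=|m|+\sqrt{n/N}\le2$. For any $\sigma$ with $M_N=Nm$,
$$
\sum_n\binom Nn\kappa_nz^n=\prod_i(1+z\sigma_i).
$$
On $|z|=r$, the product has modulus at most $\exp\{N|m|r+Nr^2/2\}$. Cauchy's estimate with $r=n/(N\delta_n)$, together with $\binom Nn\ge(N/n)^n$, gives $|\kappa_n|\le(e^{3/2}\delta_n)^n$.

Averaging $M_N\sigma_1\cdots\sigma_i$ gives $Nm\kappa_i=i\kappa_{i-1}+(N-i)\kappa_{i+1}$. Since $\kappa_1=m$, for $n\ge2$ we obtain
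$$
|\kappa_n-m^n|=\Big|\sum_{i=1}^{n-1}m^{n-1-i}\,\frac iN(\kappa_{i+1}-\kappa_{i-1})\Big|\le\frac{C^n}N\,\delta_n^{\,n-2}.
$$
Orthogonality and (3.3) now give
$$
\begin{aligned}
\|Q-\Lambda\|_2^2&\le\sum_{1\le j\le N/2}\frac{(CNu)^j}{j!\,N^2}\Big\{m^{4j-4}+(j/N)^{2j-2}\Big\}\\
&\le\frac1N\sum_{j\ge1}(Cu)^j\Big\{\frac{y^{2j-2}}{j!}+1\Big\}\le\frac{Cu}Ne^{Cuy^2}.
\end{aligned}
$$
Here we used $Nm^4=y^2$, $(j/N)^j\le j/N$ and $j^j\le e^jj!$. ∎

### 3.2. An approximate differential equation

**Lemma 3.2 (Connected subgraphs).** *For $r\ge1$, summing over connected subgraphs $H$ of the complete graph with at least $r$ edges,*
$$
\sum_{H\text{ a tree}}(16v)^{|H|}\le N(Cu)^r,\qquad \sum_{H\text{ not a tree}}(16v)^{|H|}\le(Cu)^r .
$$

*Proof.* A connected graph with $\ell\ge1$ edges has $n\le2\ell$ vertices. The number of such subgraphs is at most
$$
\binom Nn\binom{\binom n2}{\ell}\le\Big(\frac{eN}n\Big)^n(en)^\ell .
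$$
Multiplying by $v^\ell$ gives at most $(e^3u)^\ell(N/n)^{n-\ell}$. For trees $n=\ell+1$, and otherwise $n\le\ell$. Sum over $n$ and $\ell\ge r$, using that $u_0$ is small. ∎

**Proposition 3.3.** *Define $R$ by $\Xi'(y)=(P-s^2y)\,\Xi(y)-R(y)$. For $0\le y\le\sqrt N$,*
$$
\|R(y)\|_2\le C\sqrt{u/N}\,(1+y)^2e^{s^2y^2/2}.
$$

*Proof.* In this proof $\gamma$ and $\gamma'$ denote paths. Let $\Xi^\gamma$ be the part of $\Xi$ in which $S$ is vertex-disjoint from $\gamma$. Split
$$
P\,\Xi=N^{-1/2}\sum_\gamma\sum_{S\in\mathcal D}\hat y^{\,q(S)}J_\gamma J_S
$$
into three parts:

- The pairs in which $S$ and $\gamma$ are vertex-disjoint contribute exactly $\Xi'$.
- The pairs in which $\gamma$ is a component of $S$ contribute $yN^{-1}\sum_\gamma J_\gamma^2\,\Xi^\gamma$.
- In the remaining pairs, $\gamma$ shares a vertex with a component of $S$ different from $\gamma$. Call their contribution $T_1$.

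Since $s^2=N^{-1}\sum_\gamma v^{|\gamma|}$, we have $R=T_1+yT_2+yT_3$, where
$$
T_2=\frac1N\sum_\gamma(J_\gamma^2-v^{|\gamma|})\,\Xi^\gamma,\qquad T_3=\frac1N\sum_\gamma v^{|\gamma|}(\Xi^\gamma-\Xi).
$$
By orthogonality, $\|\Xi^\gamma-\Xi\|_2^2\le(|\gamma|+1)\rho\mathcal W$. Hence $\|T_3\|_2\le Cu\sqrt{\rho\mathcal W}$.

Expand $\mathbb ET_1^2$ and $\mathbb ET_2^2$ as sums over quadruples $(\gamma,S,\gamma',S')$, and let $U$ be the union of the four edge sets. We have $|\mathbb EJ_e^n|\le v$ for all $n\ge1$. The expectation attached to a quadruple is therefore at most $4v^{|U|}$ in modulus. It vanishes if some $J_e$ occurs only to the first power.

Call a component of $U$ *marked* if it contains $\gamma$ or $\gamma'$. In a nonzero term, every edge of an unmarked component belongs to both $S$ and $S'$. The unmarked components thus form a set $S_0\in\mathcal D$ and contribute the factor $v^{|S_0|}\hat y^{2q(S_0)}$. Its sum over $S_0$ is at most $\mathcal W$.

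On a marked component $H$ there are at most $16^{|H|}$ choices for the traces of the four sets. The component carries the factor $\hat y^{\,r}$, where $r$ is the number of path components of $S$ in $H$ plus the number of path components of $S'$ in $H$. Suppose that $r\ge r_0$ whenever $H$ is a tree. Then Lemma 3.2 bounds the sum over $H$ and the traces by
$$
Cu\,(N\hat y^{\,r_0}+1).\tag{3.4}
$$

*The term $T_1$.* We claim that $r_0=2$ is admissible. If there is one marked component $H$, it contains a component of $S$ and a component of $S'$. Both are paths when $H$ is a tree.

If there are two marked components, let $H$ be the one containing $\gamma$. It also contains a component $\gamma_1\ne\gamma$ of $S$. If $H$ were a tree with $r=1$, then $H=\gamma\cup\gamma_1$. An edge of $\gamma\triangle\gamma_1$ would then occur exactly once, and the term would vanish. The same argument applies to $\gamma'$.

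Since $N\hat y^2=y^2$, formula (3.4) gives
$$
\mathbb ET_1^2\le\frac{C\mathcal W}{N}\big\{u(1+y^2)+u^2(1+y^2)^2\big\}.
$$

*The term $T_2$.* If there is one marked component, use (3.4) with $r_0=0$. Suppose there are two. Neither $S$ nor $\gamma'$ contains an edge of $\gamma$. Unless $S'$ does, the centred factor $J_\gamma^2-v^{|\gamma|}$ is independent of the other factors, and the term vanishes. Hence the component containing $\gamma$ contains a component of $S'$, and $r_0=1$ is admissible. The same holds for $\gamma'$. Therefore
$$
\mathbb ET_2^2\le\frac{C\mathcal W}{N^2}\big\{uN+u^2(\sqrt N\,y+1)^2\big\}\le\frac{Cu}N(1+y)^2\,\mathcal W.
$$
The three estimates prove the proposition. ∎

### 3.3. The comparison theorem

We need a uniform form of Stirling's formula. The correction $\psi$ below appears in the work of Can and Pham [3].

**Lemma 3.4.** *Let $\psi(x)=x^2/2-x^6/30$. Then $\nu_b(x)\propto g(x)\exp\{\theta x^2/2-x^4/12\}$, where for every possible value $x$,*
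$$
|g(x)-1-N^{-1/2}\psi(x)|\le CN^{-1}(1+x^{12}).\tag{3.5}
$$
*Under (A) and for large $N$, we have $\sum_x\nu_b(x)e^{x^4/24}\le C$.*

*Proof.* Take
$$
g(x)=\sqrt{\pi N/2}\;2^{-N}\binom N{N(1+m)/2}\exp\Big\{\frac{Nm^2}2+\frac{x^4}{12}\Big\}.
$$
Let $I(m)=\sum_{j\ge1}m^{2j}/\{2j(2j-1)\}$. The quantity $2^{-N}\binom N{N(1+m)/2}$ is always at most $e^{-NI(m)}$. For $|m|\le1/2$ it equals
$$
\sqrt{\frac{2}{\pi N(1-m^2)}}\;e^{-NI(m)}\{1+O(N^{-1})\}.
$$
For $|x|\le N^{1/12}$, this gives $\log g=N^{-1/2}\psi+O(N^{-1}(1+x^8))$, and (3.5) follows. For $|x|>N^{1/12}$, we have $g\le C$ if $|m|\le1/2$, and $g\le C\sqrt N$ otherwise. Each term on the left of (3.5) is then at most $CN^{-1}x^{12}$.

The family $\nu_b$ is exponential in $x^2$, so the sum in the last assertion increases with $b$. We may thus take $\theta=L$. The bound then follows from (3.5) by comparing sums with integrals. ∎

**Theorem 3.5 (Comparison in total variation).** *Assume (A), and define*
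$$
\nu^*(x)\propto\nu_b(x)G(x),\qquad G(x)=\exp\{Px^2-s^2x^4/2\}.
$$
*For every $\eta>0$ and large $N$, with probability at least $1-\eta$,*
$$
d_{\mathrm{TV}}(\mathcal L_N,\nu^*)\le C\sqrt{u/N}.
$$

*Proof.* Solving the equation in Proposition 3.3 gives
$$
\Xi(y)-\Xi(0)e^{Py-s^2y^2/2}=-\int_0^ye^{P(y-z)-s^2(y^2-z^2)/2}R(z)\,dz.
$$
Put $D(x)=|Q(x)-\Xi(x^2)|+\int_0^{x^2}|R(z)|\,dz$. Since $|P|x^2\le12P^2+x^4/48$,
$$
|Q(x)-\Xi(0)G(x)|\le e^{12P^2+x^4/48}D(x).
$$
For small $u_0$, Lemma 3.1 and Proposition 3.3 give $\mathbb ED(x)\le C\sqrt{u/N}\,e^{x^4/48}$. By Lemma 3.4 and Markov's inequality, with probability at least $1-\eta/2$,
$$
|P|\le C,\qquad \sum_x\nu_b(x)\,|Q(x)-\Xi(0)G(x)|\le C\sqrt{u/N}.
$$
On this event, Jensen's inequality gives $\sum_x\nu_b(x)G(x)\ge1/C$. By Lemma A.1, $\Xi(0)\ge1/C$ with probability at least $1-\eta/2$. Finally, (3.1) implies
$$
d_{\mathrm{TV}}(\mathcal L_N,\nu^*)\le\frac{\sum_x\nu_b(x)\,|Q(x)-\Xi(0)G(x)|}{\Xi(0)\sum_x\nu_b(x)G(x)}.\qquad∎
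$$

### 3.4. The high-temperature consequence

**Corollary 3.6.** *In the dilute model, fix $0<\beta<1$ and let $d\to\infty$. Under the quenched measure,*
$$
d_{\mathrm K}\Big(M_N\sqrt{\tfrac{1-b}N},Z\Big)\asymp_{\mathbb P}N^{-1/2},\qquad
d_{\mathrm K}\Big(M_N\sqrt{\tfrac{1-\beta_N}N},Z\Big)\asymp_{\mathbb P}N^{-1/2}+d^{-2}.
$$

The second statistic is $X_N$ of [8] at zero field. It keeps the rate $N^{-1/2}$ in the quenched model exactly when $p\gtrsim N^{-3/4}$.

*Proof.* We have $b\to\beta$. For uniform spins and $0\le b'<1$, Gaussian linearisation bounds the mean of $\exp\{b'M_N^2/2N\}$ by $(1-b')^{-1/2}$. It follows that $\sum_x\nu_b(x)x^8=O(N^{-2})$. Also,
$$
|G(x)-1|\le(|P|x^2+s^2x^4)\,e^{12P^2+x^4/48}.
$$
Cauchy–Schwarz and Lemma 3.4 give $d_{\mathrm{TV}}(\nu^*,\nu_b)=O_{\mathbb P}(\sqrt{u/N})$. By Theorem 3.5, the same bound holds for $d_{\mathrm{TV}}(\mathcal L_N,\nu_b)$.

Under $CW(b)$, the first distance in the corollary is $O(N^{-1/2})$, uniformly for $b$ in compact subsets of $(0,1)$; see [8, Lemma 3.1], and [4] for fixed $b$. This proves the first upper bound. Both statistics lie on lattices of mesh $\asymp N^{-1/2}$, so both distances are at least a constant times $N^{-1/2}$.

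Finally, Lemma 2.1 gives $\beta_N-b=\{1+o(1)\}\beta^3/8d^2+O(N^{-1})$. The Kolmogorov distance between $N(0,r)$ and $N(0,1)$ is of order $|r-1|$ for $r$ near $1$. The triangle inequality gives the remaining bounds. ∎

## 4. Nominal criticality and the quenched crossover

Throughout this section we assume (A) and $|\theta|\le L$. Put
$$
a_k=\frac\theta2+P_1+\dots+P_k,\qquad a_\infty=\frac\theta2+P,\qquad \lambda_*=\frac1{12}+\frac{s^2}2,\qquad \xi_*=(a_\infty,\lambda_*).
$$
Let $F_N$ and $F_\xi$ be the distribution functions of $\mathcal L_N$ and $\pi_\xi$. For $X\sim\pi_\xi$, write
$$
\Gamma_\xi[f](z)=\operatorname{Cov}(\mathbf 1_{\{X\le z\}},f(X)).
$$

### 4.1. Expansion of the quenched distribution function

**Lemma 4.1 (The quartic family).** *The following hold uniformly for $\xi=(a,\lambda)$ in a compact subset $\mathcal K$ of $\mathbb R\times(0,\infty)$, with constants depending on $\mathcal K$.*

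1. *As $\xi'=(a',\lambda')\to\xi$, in the supremum norm,*
$$F_{\xi'}-F_\xi=\Gamma_\xi[(a'-a)x^2-(\lambda'-\lambda)x^4]+O(|\xi'-\xi|^2).$$
2. *For $t\in\mathbb R^3$, we have $\|\Gamma_\xi[t_1x^2+t_2x^4+t_3x^6]\|_\infty\ge|t|/C$.*
3. *For every $\xi'\in\mathbb R\times(0,\infty)$,*
$$C^{-1}\min(1,|\xi'-\xi|)\le d_{\mathrm K}(\pi_\xi,\pi_{\xi'})\le C|\xi'-\xi|.$$

*Proof.* Part (1) is Taylor's formula. The derivative of $\Gamma_\xi[f]$ is $f-Ef(X)$ times a positive density. Hence $\Gamma_\xi[f]\not\equiv0$ for a nonconstant polynomial $f$, and compactness gives (2).

Parts (1) and (2) give (3) for $\xi'$ near $\xi$. The upper bound is trivial elsewhere. For the lower bound, it remains to show that $\xi_n\to\xi\in\mathcal K$ and $d_{\mathrm K}(\pi_{\xi_n},\pi_{\xi_n'})\to0$ force $\xi_n'\to\xi$.

The ratio of the $\pi_{\xi_n'}$-masses of any two bounded nondegenerate intervals converges to the corresponding ratio for $\pi_\xi$. Suppose that, along a subsequence, $|\xi_n'|\to\infty$ and $\xi_n'/|\xi_n'|\to(w_1,w_2)$. Choose two compact intervals such that the minimum of $w_1x^2-w_2x^4$ on the first exceeds its maximum on the second. Their mass ratio diverges, a contradiction. So $\xi_n'$ is bounded. Every limit point gives the same mass ratios as $\xi$, and hence equals $\xi$. ∎

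**Proposition 4.2.** *Let $\eta>0$. For large $N$, with probability at least $1-\eta$, the point $\xi_*$ lies in a compact subset of $\mathbb R\times(0,\infty)$ depending only on $L$ and $\eta$, and*
$$
\big\|F_N-F_{\xi_*}-N^{-1/2}\Gamma_{\xi_*}[\psi]\big\|_\infty\le C\big\{\sqrt{u/N}+N^{-3/4}\big\}.\tag{4.1}
$$

*Proof.* The first assertion follows from (3.2) and Chebyshev's inequality. By Theorem 3.5, we may replace $\mathcal L_N$ by $\nu^*$. By Lemma 3.4,
$$
\nu^*(x)\propto g(x)\exp\{a_\infty x^2-\lambda_*x^4\}.
$$
Insert (3.5). The lattice has mesh $2N^{-3/4}$. A fixed polynomial times this exponential has uniformly bounded variation, and its integral over $|x|>N^{1/4}$ is exponentially small. Its Riemann sums over half-lines therefore differ from the integrals by $O(N^{-3/4})$. Dividing by the total mass gives (4.1). ∎

### 4.2. Deterministic targets

**Theorem 4.3 (Exact error for deterministic targets).** *Suppose that $\theta\to\theta_\infty$, $u\to0$ and $Nu\to\infty$. Let $X\sim\pi_{\theta_\infty/2,1/12}$ and $\tau=\frac14E|X^2-EX^2|$. Then*
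$$
\sqrt{2/u}\;d_{\mathrm K}(\mathcal L_N,\pi_{\theta/2,1/12})\Longrightarrow\tau|Z|.
$$
*For every deterministic sequence of probability measures $\mu_N$ and every $t>0$,*
$$
\liminf_{N\to\infty}\mathbb P\big(\sqrt{2/u}\;d_{\mathrm K}(\mathcal L_N,\mu_N)>t\big)\ge P(\tau|Z|>t).
$$

*Proof.* Put $Z_N=\sqrt{2/u}\,P_1$. This is a sum of independent centred variables bounded by $(Nu)^{-1/2}$, with total variance $(N-1)/N$. Hence $Z_N\Rightarrow Z$.

By (3.2), $P-P_1=O_{\mathbb P}(u)$ and $s^2\le u$. Also $N^{-1/2}=o(\sqrt u)$. Proposition 4.2 and Lemma 4.1(1) therefore give, uniformly on $\mathbb R$,
$$
\sqrt{2/u}\,(F_N-F_{\theta/2,1/12})=Z_N\,\Gamma_{(\theta_\infty/2,1/12)}[x^2]+o_{\mathbb P}(1).
$$
The function $\Gamma[x^2]$ is odd and vanishes at infinity. Its derivative changes sign only at $\pm z_0$, where $z_0^2=EX^2$. Its value at $z_0$ is $-\tau$. This proves the first assertion.

Evaluating at $z_0$ also gives
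$$
\sqrt{2/u}\;d_{\mathrm K}(\mathcal L_N,\mu_N)\ge|\tau Z_N-r_N|-o_{\mathbb P}(1)
$$
with deterministic $r_N$. The distribution functions of $Z_N$ converge uniformly. Among intervals of a given length, the centred one has the largest Gaussian measure. The second assertion follows. ∎

### 4.3. Graph-dependent targets

**Theorem 4.4 (Optimal rates for quartic targets).** *Fix $\eta>0$ and an integer $k\ge0$. The following hold for large $N$.*

1. *With probability at least $1-\eta$,*
$$
d_{\mathrm K}(\mathcal L_N,\pi_{a_\infty,\lambda_*})\le CN^{-1/2},\qquad d_{\mathrm K}(\mathcal L_N,\pi_{a_k,\lambda_*})\le C\{N^{-1/2}+u^{(k+1)/2}\}.
$$
2. *There is $u_1=u_1(L,\eta)>0$ such that, if $u\le u_1$, then with probability at least $1-\eta$,*
$$
\inf_{a\in\mathbb R,\ \lambda>0}d_{\mathrm K}(\mathcal L_N,\pi_{a,\lambda})\ge C^{-1}N^{-1/2}.
$$
3. *There is $C_1=C_1(L,k)$ such that, if $Nu^{k+1}\ge C_1$, then for every statistic $A$ of order at most $k$ and every positive random variable $B$,*
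$$
\mathbb P\big(d_{\mathrm K}(\mathcal L_N,\pi_{A,B})\ge C^{-1}u^{(k+1)/2}\big)\ge C^{-1}.
$$

The statistic $a_k$ has order at most $k$. If $Nu^{k+1}<C_1$, then $u$ is small for large $N$ and part (2) applies. Thus the bound for $a_k$ in part (1) is optimal among statistics of order at most $k$ throughout the range allowed by (A) and $|\theta|\le L$.

*Proof.* **(1)** Combine Proposition 4.2, Lemma 4.1(3) and the last bound in (3.2).

**(2)** Work on the event of Proposition 4.2. It suffices to consider $\xi'$ with $d_{\mathrm K}(\mathcal L_N,\pi_{\xi'})\le N^{-1/2}$. For such $\xi'$, (4.1) and Lemma 4.1(3) give $|\xi'-\xi_*|\le CN^{-1/2}$. By Lemma 4.1(1), there are $t_1,t_2$ such that
$$
\sqrt N\,(F_N-F_{\xi'})=\Gamma_{\xi_*}[t_1x^2+t_2x^4-x^6/30]+O(\sqrt u+N^{-1/4}).
$$
By Lemma 4.1(2), the first term on the right has norm at least $1/C$. The constants do not depend on $u$, so we may choose $u_1$ small and $N$ large.

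**(3)** We first show that
$$
\mathbb P\big(|A-a_\infty|\ge C^{-1}u^{(k+1)/2}\big)\ge C^{-1}\qquad\text{whenever }Nu^{k+1}\ge1.\tag{4.2}
$$
The argument uses the difference operators of the Hoeffding decomposition.

Colour the edges with $k+1$ colours so that a fraction at least $(k+1)!/(k+1)^{k+1}$ of the paths of length $k+1$ contain every colour. Such a colouring exists by averaging over random colourings. Let $K^0,K^1$ be independent copies of the couplings. For $w\in\{0,1\}^{k+1}$, let $K^w$ agree with $K^{w_i}$ on colour $i$. Keeping the auxiliary randomness fixed, put
$$
\Delta f=\sum_w(-1)^{w_1+\dots+w_{k+1}}f(K^w).
$$
A function of at most $k$ couplings misses a colour and is annihilated by $\Delta$. Hence $\Delta(a_\infty-A)=\Delta P_{>k}$, where $P_{>k}=\sum_{\ell>k}P_\ell$.

The variables $\Delta J_\gamma$ are orthogonal for distinct paths. If $\gamma$ has length $k+1$ and contains every colour, then $\Delta J_\gamma=\prod_{e\in\gamma}(J_e^0-J_e^1)$, which has second moment $(2v)^{k+1}$. Therefore
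$$
\mathbb E(\Delta P_{>k})^2\ge u^{k+1}/C.
$$

Now expand $\mathbb EP_{>k}^4$ over quadruples of paths. In a nonzero term, either their union is connected, or it has two components, each consisting of two identical paths. Lemma 3.2 and (3.2) give
$$
\mathbb EP_{>k}^4\le \frac{Cu^{k+1}}N+3u^{2k+2}\le Cu^{2k+2}.
$$
Also $\|\Delta P_{>k}\|_4\le2^{k+1}\|P_{>k}\|_4$. By the Paley–Zygmund inequality, $|\Delta(a_\infty-A)|\ge u^{(k+1)/2}/C$ with probability at least $1/C$. This variable is a signed sum of $2^{k+1}$ variables, each distributed as $a_\infty-A$. A union bound proves (4.2).

Apply Proposition 4.2 with $\eta$ equal to half the probability bound in (4.2). On the intersection of the two events, Lemma 4.1(3) gives
$$
d_{\mathrm K}(\mathcal L_N,\pi_{A,B})\ge C^{-1}u^{(k+1)/2}-CN^{-1/2}.
$$
For $C_1$ large, the second term is at most half the first. ∎

### 4.4. Annealed versus quenched rates

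**Corollary 4.5 (The dilute model at $\beta=1$).** *Let $\beta=1$ and $\liminf p^4N^3>0$.*

1. *We have*
$$
d_{\mathrm K}(\mathcal L_N,\pi_{0,1/12})\asymp_{\mathbb P}\frac1{\sqrt{pN}}+\frac1{p^2N^{3/2}},\qquad d_{\mathrm K}(\mathcal L_N,\pi_{a_\infty,\lambda_*})\asymp_{\mathbb P}\frac1{\sqrt N}.
$$
*If $p\to0$, then $(pN)^{-1/2}$ is the optimal rate among all deterministic targets.*

2. *If $p^4N^3\to c^{-2}\in(0,\infty)$, then with $X\sim\pi_{-c/24,1/12}$,*
$$
N^{1/8}d_{\mathrm K}(\mathcal L_N,\pi_{\theta/2,1/12})\Longrightarrow\frac{c^{1/4}}8E|X^2-EX^2|\,|Z|.
$$
*If $p^4N^3=c^{-2}$, one may replace $\theta/2$ by $-c/24$.*

3. *In the setting of part (2), the optimal rate for quartic targets whose quadratic coefficient has order at most $k$ is $N^{-\min(k+1,4)/8}$, in the sense of Theorem 4.4.*

*Proof.* Lemma 2.1 gives
$$
\theta=-\frac{\sqrt N}{12d^2}\{1+O(d^{-2})\}+O(N^{-1/2}),\qquad u\asymp\frac{1-p}d .
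$$
In particular $\theta$ is bounded, $u\to0$, and $N^{-1/2}+\sqrt u\asymp d^{-1/2}$.

The second estimate in (1) follows from Theorem 4.4(1) and (2). Theorem 4.4(1) with $k=0$ and Lemma 4.1(3) give
$$
d_{\mathrm K}(\mathcal L_N,\pi_{\theta/2,1/12})=O_{\mathbb P}(d^{-1/2}),\qquad d_{\mathrm K}(\pi_{\theta/2,1/12},\pi_{0,1/12})\asymp|\theta|.
$$
By the triangle inequality, it remains to prove a lower bound of order $d^{-1/2}$. Pass to a subsequence along which $p$ and $\theta$ converge. If $p\to0$, then $Nu\to\infty$, and Theorem 4.3 gives this bound for every deterministic target. Otherwise $d\asymp N$, and Theorem 4.4(2) gives it for $\pi_{0,1/12}$.

In the crossover, $\theta\to-c/12$ and $u\sim\frac12\sqrt c\,N^{-1/4}$. If $p^4N^3=c^{-2}$, then $\theta=-c/12+O(N^{-1/2})$. Theorem 4.3 now gives (2), and Theorem 4.4 gives (3). ∎

**Remark 4.6.** The two terms in the first estimate of Corollary 4.5(1) balance at $p\asymp N^{-2/3}$. Above this threshold, the fluctuation of the graph determines the error. Below it, the deterministic shift of the temperature does.

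**Remark 4.7.** The constant couplings $K_e=\beta_N/N$ give the annealed model, with $u=0$. Theorem 4.4(2) then shows that no choice of quartic target improves the term $N^{-1/2}$ in [8, Theorem 4.14].

**Corollary 4.8 (Fixed mean degree).** *There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, and consider the Ising model on the undirected graph $G(N,d/N)$ with critical edge coupling $t=\operatorname{artanh}(1/d)$. Put $\lambda_d=\frac1{12}+\frac1{4(d-1)}$. Then*
$$
d_{\mathrm K}(\mathcal L_N,\pi_{P,\lambda_d})=O_{\mathbb P}(N^{-1/2}).
$$
*For large $N$, with probability at least $1/2$, every quartic law is at distance at least $N^{-1/2}/C$ from $\mathcal L_N$. No quartic target whose quadratic coefficient has bounded order makes the distance tend to zero in probability.*

*Proof.* Here $K_e=t$ with probability $d/N$, and $K_e=0$ otherwise. The argument of Lemma 2.1 gives $b=d\tanh t+O(N^{-1})=1+O(N^{-1})$. It follows that $u=1/d+O(N^{-1})$. Thus (A) holds, $\theta=O(N^{-1/2})$, and $\lambda_*=\lambda_d+O(N^{-1})$ by (3.2). Apply Lemma 4.1(3) and the three parts of Theorem 4.4, with $\eta=1/2$ in part (2). ∎

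The coefficient $\lambda_d$ is the one found in [10, Theorem 1.2]. That theorem covers every $d>1$, whereas our rate requires $d\ge d_0$.

## Appendix A. A lower bound for the cycle expansion

When $u\to0$, the following lemma is immediate from Chebyshev's inequality. For fixed $u$, we compare $\Xi(0)$ with a product over short cycles, in the manner of [1].

**Lemma A.1.** *Assume (A). For every $\eta>0$ there is $\delta=\delta(\eta)>0$ such that $\mathbb P(\Xi(0)\ge\delta)\ge1-\eta$ for large $N$.*

*Proof.* Fix an integer $r$, and let $\gamma$ range over the cycles of length at most $r$. Put
$$
\Pi(z)=\prod_\gamma(1+zJ_\gamma)=\sum_n\Pi_nz^n,\qquad \Sigma_1=\sum_\gamma J_\gamma,\qquad \Sigma_2=\sum_\gamma J_\gamma^2.
$$
Since $\mathbb E\Sigma_1^2=\mathbb E\Sigma_2\le1$, the event $|\Sigma_1|+\Sigma_2\le A:=4/\eta$ has probability at least $1-\eta/2$. On this event, $|J_\gamma|\le1/2$ implies
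$$
\Pi(1)\ge e^{\Sigma_1-\Sigma_2}\ge e^{-A}.
$$
Also $|\Pi(z)|\le e^{2|\Sigma_1|+2\Sigma_2}\le e^{2A}$ on $|z|=2$, so that $\sum_{n>r}|\Pi_n|\le2^{-r}e^{2A}$.

The sum $\Xi(0)$ runs over vertex-disjoint unions of cycles. Let $\Xi_r$ be its part with at most $r$ cycles, each of length at most $r$. Every omitted set has more than $r$ edges. Hence
$$
\|\Xi(0)-\Xi_r\|_2^2\le2^{-r}\exp\Big\{\sum_{\ell\ge3}\frac{(2u)^\ell}{2\ell}\Big\}\le3\cdot2^{-r}.
$$

Finally, $\sum_{n\le r}\Pi_n-\Xi_r$ is a sum over families of at most $r$ distinct short cycles, two of which share a vertex. In its second moment, the union $U$ of two such families has at most $2r^2$ edges. All its degrees are at least two, and some degree is at least three. So $U$ has more edges than vertices. Each $U$ arises from at most $C_r$ terms, each of modulus at most $v^{|U|}\le N^{-|U|}$. The second moment is therefore at most $C_r/N$, after enlarging $C_r$.

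Choose $r$ large in terms of $\eta$, and then $N$ large. Chebyshev's inequality gives $\Xi(0)\ge e^{-A}/2$ with probability at least $1-\eta$. ∎
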